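# A short proof of strong convergence for the general inertial Mann–Halpern algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Gebregiorgis and Kumam that, under their conditions on the parameters, the general inertial Mann–Halpern algorithm for a nonexpansive mapping with a fixed point in a Hilbert space converges strongly to the fixed point nearest to the anchor. The proof consists of one estimate and one weak limit. It needs no preliminary bound on the iterates, no asymptotic regularity, no variational inequality for the projection, and no subsequence lemma for real sequences. We also show that their weak convergence theorem for $k$-strict pseudo-contractive mappings is false as stated, and we prove a corrected version with a sharp bound on the relaxation parameters in the case that fails.

**Keywords:** Halpern algorithm; Mann algorithm; Inertia; Quadratic penalty; Nonexpansive mapping; $k$-strict pseudo-contractive mapping

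## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $D\subset\mathcal H$ is nonempty, closed and convex. For $k\in[0,1)$, a mapping $S:D\to\mathcal H$ is called $k$-strict pseudo-contractive when

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in D),$$

and nonexpansive when this holds with $k=0$. Its fixed point set $\operatorname{Fix}(S)$ is closed and convex. When this set is nonempty, $P_{\operatorname{Fix}(S)}v$ denotes its point nearest to $v$.

Mann's algorithm [16] looks for a fixed point by averaging $x_n$ and $Sx_n$. Maingé [14] added an inertial term, and Dong, Cho and Rassias [7] allowed two different ones:

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\psi_n)y_n+\psi_nSz_n.\end{cases}\tag{1}$$

Only weak convergence can be expected of (1) in general. Gebregiorgis and Kumam [9] therefore followed each step by a Halpern step [11] of size $\gamma_n$ towards an anchor $v$. Their main result [9, Theorem 1], which is Theorem 1 below, gives strong convergence to $q=P_{\operatorname{Fix}(S)}v$ for nonexpansive $S$. The case $\theta_n=\phi_n$ was treated by Tan, Zhou and Li [20]. The case without inertia and with constant $\psi_n$ goes back to Chidume and Chidume [5] and Suzuki [19].

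The difficulty in such theorems is that $\|x_n-q\|$ need not decrease, so it is not clear that the residual $x_n-Sx_n$ tends to zero. We know of three ways of dealing with this.

1. One proves separately that the residual tends to zero, as in [5, 19]; see [8] for a recent quantitative treatment of this approach.
2. One uses Maingé's subsequence lemma [15], as in [13], or a lemma containing a similar case analysis, such as that of He and Yang [12]. This is the route of [9, 20]. A related lemma is used in [2].
3. One divides the squared residual by $\gamma_n$, includes it in the error term of Xu's recursion [22], and passes to a subsequence realizing the upper limit of that term. This device is used for split problems, for example in [21, 23]. It is the shortest of the three and the closest to ours.

In Hilbert spaces these arguments usually begin by bounding the iterates, and end by estimating $\langle v-q,x_{n+1}-q\rangle$ through the variational inequality for $q$.

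Our proof has neither step. We keep the term $\|w_n-v\|^2$ in the exact expansion of the Halpern step $x_{n+1}=\gamma_nv+(1-\gamma_n)w_n$, as is customary in CAT(0) spaces [18], and add to it the scaled residual of the third method. The sum is a quadratic penalty for the problem of finding the fixed point nearest to $v$. Along any subsequence on which it is bounded, it supplies both a weak cluster point and a vanishing residual. The inertial terms are absorbed into the contraction factor. The ingredients are known; our contribution is to combine them so that the other steps become unnecessary.

Section 2 contains the two elementary facts that we use, and Sect. 3 contains the proof. Section 4, on which that proof does not depend, gives a corrected form of the second theorem of [9] and a counterexample to its published form. Section 5 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We take for granted that bounded sequences have weakly convergent subsequences, that closed convex sets are weakly closed, and that the norm is weakly lower semicontinuous [3].

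Expanding the inner products gives, for $a,b\in\mathcal H$ and $t\in\mathbb R$,

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{2}$$

The second fact is Browder's demiclosedness principle [4]. We include the usual proof.

**Lemma 1** *Let $S:D\to\mathcal H$ be nonexpansive. If a bounded sequence $\{z_n\}\subset D$ satisfies $z_n\rightharpoonup p$ and $z_n-Sz_n\to0$, then $p\in\operatorname{Fix}(S)$.*

*Proof* Since $D$ is weakly closed, $p\in D$. We have

$$\|p-Sp\|^2=\|z_n-Sp\|^2-\|z_n-p\|^2-2\langle z_n-p,\,p-Sp\rangle .$$

The inner product tends to $0$, and $\|z_n-Sp\|\le\|z_n-Sz_n\|+\|z_n-p\|$. Hence the upper limit of the right-hand side is at most $0$. □

## 3 The general inertial Mann–Halpern algorithm for nonexpansive mappings

We now prove [9, Theorem 1]. The algorithm is defined only if every $z_n$ lies in $D$. This is tacit in [9], and automatic when $D=\mathcal H$.

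**Theorem 1** *Let $S:D\to\mathcal H$ be nonexpansive with $\operatorname{Fix}(S)\ne\emptyset$. Let $v,x_{-1},x_0\in\mathcal H$, $\{\theta_n\},\{\phi_n\}\subset[0,1)$ and $\{\psi_n\},\{\gamma_n\}\subset(0,1)$, and let*

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ w_n=(1-\psi_n)y_n+\psi_nSz_n,\\ x_{n+1}=\gamma_nv+(1-\gamma_n)w_n\end{cases}\tag{3}$$

*be defined for all $n\ge0$. Assume that*

(H1) $\gamma_n\to0$ *and* $\sum_n\gamma_n=\infty$;

(H2) $\frac{\theta_n}{\gamma_n}\|x_n-x_{n-1}\|\to0$ *and* $\frac{\phi_n}{\gamma_n}\|x_n-x_{n-1}\|\to0$;

(H3) $0<\inf_n\psi_n\le\sup_n\psi_n<1$.

*Then $x_n\to q=P_{\operatorname{Fix}(S)}v$.*

*Proof* Put $r_n=\|x_n-q\|$, $\delta_n=\max\{\theta_n,\phi_n\}\|x_n-x_{n-1}\|$ and

$$b_n=\|w_n-v\|^2+\frac{\psi_n(1-\psi_n)}{\gamma_n}\|y_n-Sz_n\|^2 .$$

The points $x_n,y_n,z_n$ are within $\delta_n$ of one another, and $\|Sz_n-q\|\le\|z_n-q\|$. So $y_n$ and $Sz_n$ are within $r_n+\delta_n$ of $q$. Applying (2) to $x_{n+1}-q$ and to $w_n-q$, we obtain

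$$\begin{aligned}r_{n+1}^2&=\gamma_n\|v-q\|^2+(1-\gamma_n)\big[(1-\psi_n)\|y_n-q\|^2+\psi_n\|Sz_n-q\|^2-\gamma_nb_n\big]\\ &\le(1-\gamma_n)(r_n+\delta_n)^2+\gamma_n\big[\|v-q\|^2-(1-\gamma_n)b_n\big]\\ &\le\Big(1-\frac{\gamma_n}2\Big)r_n^2+\gamma_n\Big[\|v-q\|^2-(1-\gamma_n)b_n+\frac{3\delta_n^2}{\gamma_n^2}\Big],\end{aligned}\tag{4}$$

where the last line uses $2r_n\delta_n\le\gamma_nr_n^2/2+2\delta_n^2/\gamma_n$ and $\delta_n^2\le\delta_n^2/\gamma_n$.

We claim that

$$b:=\liminf_{n\to\infty}b_n\ge\|v-q\|^2.\tag{5}$$

We may suppose $b<\infty$. Along a subsequence on which $b_n\to b$, the points $w_n$ are bounded, so we may also assume $w_n\rightharpoonup p$. Along it $y_n-Sz_n\to0$, because $\psi_n(1-\psi_n)/\gamma_n\to\infty$. Since $w_n$ lies on the segment from $y_n$ to $Sz_n$ and $\|y_n-z_n\|\le\delta_n\to0$, this subsequence satisfies $z_n-w_n\to0$ and $z_n-Sz_n\to0$. Lemma 1 gives $p\in\operatorname{Fix}(S)$. As $q$ is the fixed point nearest to $v$ and the norm is weakly lower semicontinuous, $\|v-q\|^2\le\|v-p\|^2\le b$. This proves (5).

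Let $\varepsilon>0$. By (5), (H1) and (H2), the last bracket in (4) is at most $\varepsilon/2$ for all large $n$, and for these $n$

$$r_{n+1}^2-\varepsilon\le\Big(1-\frac{\gamma_n}2\Big)(r_n^2-\varepsilon).$$

The product of the factors $1-\gamma_n/2$ tends to $0$ because $\sum_n\gamma_n=\infty$. Iterating, we get $\limsup_nr_n^2\le\varepsilon$. Hence $x_n\to q$. □

Condition (H3) was used only to ensure that $\psi_n(1-\psi_n)/\gamma_n\to\infty$. The same proof therefore allows $\psi_n$ to approach $0$ or $1$.

**Corollary** *Theorem 1 remains true if (H3) is replaced by $\gamma_n/(\psi_n(1-\psi_n))\to0$.*

**Remark 1** The proof in [9] establishes boundedness in its formulas (5)–(9), uses the variational inequality in (17), compares consecutive iterates in (18), and concludes with its Lemma 4, which is quoted without proof. None of these steps occurs above. The third method of Sect. 1 would by itself dispense only with the last of them.

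The next example shows that the ratio in the Corollary cannot merely be assumed bounded.

**Example 1** On $\mathbb R$, take $S=0$, $v=1$, $\gamma_n=\frac1{n+3}$, $\psi_n=\frac1{n+2}$ and $x_{-1}=x_0=\frac12$. Then (3) gives $x_n=\frac12$ for all $n$, although $\operatorname{Fix}(S)=\{0\}$. Conditions (H1) and (H2) hold, and $\gamma_n/(\psi_n(1-\psi_n))\to1$.

## 4 The general inertial Mann algorithm for $k$-strict pseudo-contractive mappings

Let $S:\mathcal H\to\mathcal H$ be $k$-strict pseudo-contractive with a fixed point. In [9, Theorem 2], weak convergence of (1) to a fixed point is asserted under the following conditions.

(E1) $\{\theta_n\}\subset[0,\theta]$ and $\{\phi_n\}\subset[0,\phi]$ are nondecreasing, $\theta,\phi<1$, and $\theta_1=\phi_1=0$.

(E2) $1-k\ne\theta^2$ and, with $\eta=\max\{\theta,\phi\}$, there are $\lambda,\xi,\psi>0$ such that

$$\lambda>\frac{\theta[\eta(1+\eta)+\theta\xi]}{1-k-\theta^2},\qquad\psi\le\psi_n\le\frac{\lambda(1-k)-\theta[\eta(1+\eta)+\theta\lambda+\xi]}{\lambda[1+\eta(1+\eta)+\theta\lambda+\xi]}.$$

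(E3) $k\le1-\psi_n$.

(E4) $\sup_n\|Sz_n-z_n\|<\infty$.

(E5) $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$.

The constants in (E2) are introduced in [9] by the words "for any". Taken literally this cannot be satisfied, so we read it as "for some", which is how the proof there uses it. Example 2 below shows that the assertion is then false. The following statement holds instead.

**Theorem 2** *Let $S:\mathcal H\to\mathcal H$ be $k$-strict pseudo-contractive with $\operatorname{Fix}(S)\neq\emptyset$, and let $\{x_n\}$ be given by (1). Suppose that $\{\theta_n\}\subset[0,1)$ is nondecreasing, $\{\phi_n\}\subset[0,\phi]$ with $\phi<1$, $\{\psi_n\}\subset[\psi,1]$ with $\psi>0$, and (E5) holds.*

(a) *If $\theta_m>0$ for some $m$, then $\{x_n\}$ converges strongly to a fixed point of $S$.*

(b) *If $\theta_n=0$ for all $n$ and*

$$\sup_n\psi_n<\frac{1-k}{1+\phi+k\phi},\tag{6}$$

*then $\{x_n\}$ converges weakly to a fixed point of $S$.*

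*Proof* By (2), $N=kI+(1-k)S$ is nonexpansive. In particular $S$ is continuous. Also $I-N=(1-k)(I-S)$, so Lemma 1 holds for $S$. Write $d_n=x_n-x_{n-1}$.

(a) Since $\theta_n\ge\theta_m>0$ for $n\ge m$, (E5) gives $\sum_n\|d_n\|<\infty$. Thus $x_n$, $y_n$ and $z_n$ converge to a common point $p$. As $\|Sz_n-y_n\|\le\|x_{n+1}-y_n\|/\psi\to0$, we have $Sp=p$.

(b) We use the shifted iterate familiar from the heavy ball method [10], with tail sums of the kind used by Attouch and Cabot [1]. Put

$$t_n=\sum_{j\ge n}\prod_{i=n}^j\phi_i\psi_i,\qquad h_n=\psi_n(1+t_{n+1}),\qquad u_n=x_n+t_nd_n.$$

By (6) and comparison with a geometric series,

$$0\le t_n\le T:=\frac{\phi(1-k)}{1+2k\phi}\le\phi,\qquad\text{and}\qquad k\phi(1+2T)=\phi-T.\tag{7}$$

Since $t_n=\phi_nh_n$, $z_n-x_n=\phi_nd_n$ and $Sz_n-x_n=d_{n+1}/\psi_n$, we have

$$u_n=(1-h_n)x_n+h_nz_n,\qquad u_{n+1}=(1-h_n)x_n+h_nSz_n.$$

Fix $q\in\operatorname{Fix}(S)$. Apply (2) to $u_{n+1}-q$ and $u_n-q$, subtract, and use $\|Sz_n-q\|^2\le\|z_n-q\|^2+k\|z_n-Sz_n\|^2$. This gives

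$$\|u_{n+1}-q\|^2-\|u_n-q\|^2\le kh_n\|z_n-Sz_n\|^2+h_n(1-h_n)\Big(\phi_n^2\|d_n\|^2-\frac{\|d_{n+1}\|^2}{\psi_n^2}\Big).\tag{8}$$

By the Cauchy–Schwarz inequality,

$$\|z_n-Sz_n\|^2=\Big\|\phi_nd_n-\frac{d_{n+1}}{\psi_n}\Big\|^2\le\Big(\phi_n+\frac1{\psi_n}\Big)\Big(\phi_n\|d_n\|^2+\frac{\|d_{n+1}\|^2}{\psi_n}\Big).\tag{9}$$

So the right-hand side of (8) is at most $\alpha_n\|d_n\|^2-\beta_n\|d_{n+1}\|^2$, where

$$\begin{aligned}\alpha_n&=k\phi_n(1+t_n+t_{n+1})+t_n(\phi_n-t_n),\\ \beta_n&=(1+t_{n+1})\Big(\frac{1-k}{\psi_n}-1-k\phi_n-t_{n+1}\Big).\end{aligned}$$

Let $c_n=(1+t_n)(\phi-t_n)$, a bounded nonnegative sequence. By (7), $\alpha_n\le\phi-T+t_n(\phi-t_n)\le c_n$. By (6), there is $\varepsilon>0$ with $(1-k)/\psi_n\ge1+\phi+k\phi+\varepsilon$ for all $n$, so $\beta_n\ge c_{n+1}+\varepsilon$. Hence $E_n=\|u_n-q\|^2+c_n\|d_n\|^2$ satisfies

$$0\le E_{n+1}\le E_n-\varepsilon\|d_{n+1}\|^2.$$

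It follows that $E_n$ converges and $d_n\to0$. Thus $\lim_n\|x_n-q\|$ exists for every $q\in\operatorname{Fix}(S)$. Moreover $z_n-x_n\to0$ and, by (9), $z_n-Sz_n\to0$. By Lemma 1, every weak cluster point of the bounded sequence $\{x_n\}$ is a fixed point.

We finish with Opial's argument [17]. If $p$ and $p'$ are weak cluster points, then $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, and so does $\langle x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

**Remark 2** Condition (E2) implies $\psi_n\le(1-k)/(1+\phi+\phi^2+\xi)$, which gives (6) if $\phi=0$ or $k\le\phi$. Theorem 2 therefore proves the assertion of [9], without (E4), except when $\theta_n\equiv0$ and $0<\phi<k$. For $k=0$ and constant parameters, (6) is the bound of Cortild and Peypouquet [6, Sect. 3.1].

**Remark 3** The bound (6) is sharp for all $k,\phi\in[0,1)$. On $\mathbb R$, the mapping $Sx=-\frac{1+k}{1-k}x$ is $k$-strict pseudo-contractive. With $\theta_n=0$, $\phi_n=\phi$ and $\psi_n=\frac{1-k}{1+\phi+k\phi}$, the sequence $x_n=(-1)^n$ satisfies (1).

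The same oscillation can occur under (E1)–(E5).

**Example 2** On $\mathbb R$, let $Sx=-3x$ and $k=\frac12$. Take $\theta_n=\theta=0$, $\psi_n=\psi=\frac13$, $\phi_0=\phi_1=0$, and $\phi_n=\phi=\frac13$ for $n\ge2$. Then (E1), (E3) and (E5) hold. So does (E2), since its upper bound equals $\frac13$ for $\lambda=1$ and $\xi=\frac1{18}$.

From $x_{-1}=x_0=6$, algorithm (1) gives $x_1=-2$, $x_2=\frac23$, and $x_{n+1}=\frac13(x_{n-1}-2x_n)$ for $n\ge2$. Therefore

$$x_n=(-1)^n-3^{1-n}\qquad(n\ge1).$$

This sequence is bounded, so (E4) holds, but it does not converge.

The step of [9] that fails here is its inequality (25). It replaces $\|y_n-z_n\|=|\theta_n-\phi_n|\,\|x_n-x_{n-1}\|$ by $\theta_n\|x_n-x_{n-1}\|$.

## 5 Conclusions

The strong convergence theorem of [9] follows at full strength from the estimate (4) and the penalty bound (5). The same argument works when (H3) is weakened to $\gamma_n/(\psi_n(1-\psi_n))\to0$. The weak convergence theorem of [9] can fail when $\theta_n\equiv0$ and $0<\phi<k$. It holds in all other cases, and in that case it holds under the additional bound (6), which is sharp.
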